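# Effective sample size and the power envelope for two-sample eigenvalue tests in elliptical factor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Wen and Feng (2026) test equality of a principal eigenvalue of two elliptical shape matrices at the root-$n$ scale, for a fixed number of pervasive, well-separated factors. We determine how far these restrictions can be relaxed when the relative gap around the target eigenvalue $\lambda_j$ is of larger order than $n^{-1/2}$ and its share of the trace stays away from one. The dimension, the index $j$ and the other eigenvalues are otherwise arbitrary. For Gaussian data, not knowing the eigenvectors reduces the information about $\lambda_j$ from $n$ observations to $(n-D_j)_++o(n)$, where $D_j=\sum_{k\ne j}\lambda_k^2/(\lambda_j-\lambda_k)^2$. This gives a two-sample power bound under every Gaussian scale mixture. The fixed-rank variance cannot be attained locally uniformly unless $D_j=o(n)$, and once $D_j\ge n$ no test has nontrivial worst-case power at the root-$n$ scale. When $D_j/n$ stays away from one from below, a feasible test attains the bound for Gaussian data and, under conditions on a pilot, for elliptical data. The main tool is a finite-sample information inequality for Wishart eigenvalues that holds for every covariance matrix.

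## 1 Introduction

### 1.1 Background and motivation

A break in a factor model may change the strength of a component, its direction, or both. Fan, Li, Xia and Zheng (2024) proposed separate two-sample tests for these changes. Xu, Wen and Feng (2026), henceforth XWF, developed such tests for elliptical populations without upper-tail moment conditions. Their estimator of the share $\kappa_j=\lambda_j/\operatorname{tr}\Sigma$ has relative variance asymptotic to $\sigma_j^2/n$, where

$$\sigma_j^2=2\Big(1-2\kappa_j+\sum_k\kappa_k^2\Big).\tag{1}$$

They assume that the number of factors is fixed and that the leading shares have distinct positive limits.

No eigengap appears in (1). One might therefore hope that a better estimator, with enough bias correction, keeps this variance when the factors are numerous, close together or weak. Deciding this requires a lower bound for all procedures, with the eigenvectors treated as nuisance parameters.

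Existing optimality results cover special spectra. In fixed dimension, Hallin, Paindaveine and Verdebout (2010) construct optimal tests for eigenvalue proportions. Sheena (2012) computes the $O(1)$ term of the information lost by discarding the sample eigenvectors, and notes that the expansion is not useful for close eigenvalues. In proportional dimension, Dharmawansa, Johnstone and Onatski (2014) prove local asymptotic normality for one supercritical spike over an identity background, in an $F$-ratio model. Onatski, Moreira and Hallin (2013) treat one subcritical spike. Both analyses use a contour formula for a rank-one spherical integral, which does not cover a general background spectrum.

For general backgrounds, much is known about particular statistics. In proportional dimension, $D_j<n$ is the condition for a sample eigenvalue to separate from the bulk (Baik, Ben Arous and Péché, 2005; Bai and Yao, 2012). Mestre (2008) and Bai and Ding (2012) give corrected estimators, Jing et al. (2025) obtain convergence rates, and Yin and Zhou (2026) build a two-sample test. These results do not say whether other procedures could do better.

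### 1.2 Our contributions

**(i) The exact first-order information.** We bound the Fisher information in Wishart eigenvalues by eigenvector overlaps at larger sample sizes. The inequality holds for every $n$, $d$ and $\Sigma$. When the relative gap is of larger order than $n^{-1/2}$, we use it to show that the information about $\log\lambda_j$ equals $\frac12(n-D_j)_++o(n)$. The target may lie anywhere in the spectrum. No limiting spectral distribution, bound on the condition number, or relation between $n$ and $d$ is needed.

**(ii) The limit of two-sample testing.** Under the same gap condition, with $\kappa_j$ bounded away from one, we bound the worst-case local power of every test under Gaussian scale mixtures. If $D_j/n\to\chi<1$, the variance (1) must be replaced by $\sigma_j^2+2\chi/(1-\chi)$. If $\chi\ge1$, root-$n$ testing is impossible. Thus the variance of XWF is optimal in their model. With close factors, however, root-$n$ testing can fail when the number of factors diverges arbitrarily slowly.

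**(iii) Attainment.** For $\chi<1$, a test based on the Bai–Ding estimator attains the bound for Gaussian data. A weighted version attains it for elliptical data when a pilot satisfies Assumption 2. This covers arbitrary radial laws with known location, and scale mixtures with unknown location.

### 1.3 Organization and notation

Section 2 states the problem. Sections 3 and 4 contain the one-sample and two-sample results, Section 5 gives examples, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $x_+=\max(x,0)$. Constants $c,C$ may change between lines. The standard normal distribution function is $\Phi$, its $q$th quantile is $z_q$, and

$$\pi_\alpha(h)=\Phi(h-z_{1-\alpha/2})+\Phi(-h-z_{1-\alpha/2}).$$

## 2 Model and Testing Problems

### 2.1 Elliptical model

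We observe $n$ independent copies of $x=\mu+\xi\Sigma^{1/2}s\in\mathbb R^d$. Here $s$ is uniform on the unit sphere, $\xi>0$ is independent of $s$, and $\Sigma\succ0$ has trace $d\ge2$. The population is a *Gaussian scale mixture* if

$$x=\mu+\zeta\Sigma^{1/2}z,\qquad z\sim N_d(0,I),\tag{2}$$

with $\zeta>0$ independent of $z$. Gaussian and multivariate $t$ laws are examples.

Let $\lambda_1\ge\dots\ge\lambda_d$ and $u_1,\dots,u_d$ be the eigenvalues and eigenvectors of $\Sigma$. All parameters, including $d$ and $j$, may depend on $n$. For a set $J$ of indices other than $j$, define

$$\gamma_j=\min_{k\ne j}\frac{|\lambda_j-\lambda_k|}{\max(\lambda_j,\lambda_k)},\qquad D_j(J)=\sum_{k\in J}\frac{\lambda_k^2}{(\lambda_j-\lambda_k)^2}.$$

We write $D_j$ when $J$ contains every $k\ne j$.

**Assumption 1 (Resolvable target).** $n\gamma_j^2\to\infty$ and $\limsup\kappa_j<1$.

The first condition ensures that relative perturbations of order $n^{-1/2}$ do not change which eigenvalue is the $j$th. The second keeps (1) away from zero. The model of XWF satisfies both, with $D_j=O(1)$. In terms of their eigendirection variances,

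$$D_j=\frac d{d+2}\sum_{k\ne j}\frac{\lambda_k}{\lambda_j}\,\sigma_{u,jk}^2 .$$

The quantities that calibrate their direction test therefore also determine the information lost about the eigenvalue.

### 2.2 Two-sample hypotheses

For independent samples of sizes $n_1,n_2$, put $\vartheta=\log\kappa_j^{(1)}-\log\kappa_j^{(2)}$. The eigenvalue hypothesis of XWF is $\mathbb H_0:\vartheta=0$.

Our lower bounds are local. Fix a pair $(\Sigma^{(1)},\Sigma^{(2)})$ satisfying $\mathbb H_0$, and index sets $J_1,J_2$ not containing $j$. Let $\mathcal N(C)$ consist of the pairs of scatter matrices

$$O_r\Big(\sum_k\tilde\lambda_k^{(r)}u_k^{(r)}u_k^{(r)\top}\Big)O_r^\top,\qquad \big|\log(\tilde\lambda_k^{(r)}/\lambda_k^{(r)})\big|\le Cn_r^{-1/2},\qquad r=1,2,$$

where $O_r$ is orthogonal and fixes $u_k^{(r)}$ for every $k\notin J_r\cup\{j\}$. The set $J_r$ specifies which eigenvectors are unknown. We do not renormalize these matrices, because a common scale can be absorbed into the radial variable.

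## 3 Spectral Information and Estimation

We suppress the group index in this section.

### 3.1 The information in the sample eigenvalues

Let $y_1,y_2,\ldots$ be independent $N_d(0,\Sigma)$ vectors. Let $\mathcal I_j$ be the Fisher information about $\log\lambda_j$ in the eigenvalues of $\sum_{i\le n}y_iy_i^\top$, with the other population eigenvalues held fixed. With known eigenvectors, the full sample would give information $n/2$.

For the nonzero eigenpairs $(\ell_i,\hat u_i)$ of $\sum_{i\le N}y_iy_i^\top$, set

$$\Pi_N=\sum_i\frac{\ell_i\langle u_j,\hat u_i\rangle^4}{\hat u_i^\top\Sigma\hat u_i}.$$

**Theorem 1 (Effective sample size).**

(i) For every $n$, $d$, $j$ and $\Sigma\succ0$,

$$\frac1{\mathcal I_j}\ \ge\sum_{N=n+2,\,n+4,\ldots}\frac4{(N-2)\,\mathbb E\Pi_N}.\tag{3}$$

(ii) If $n\gamma_j^2\to\infty$, then $\mathcal I_j=\frac12(n-D_j)_++o(n)$.

For $d=1$, (3) is an equality. Part (ii) says that each other component costs $\lambda_k^2/(\lambda_j-\lambda_k)^2$ observations, and that these costs add until the sample is exhausted.

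### 3.2 A weighted estimator

Let $P\succeq0$ and $\hat\mu$ be pilots independent of the sample, with $\hat\mu=\mu$ when the location is known. Define weights $\omega_i=\{(x_i-\hat\mu)^\top P(x_i-\hat\mu)\}^{-1}$. For Gaussian data we instead take $\omega_i=1$.

If $\mu$ is known, set $\bar x=\mu$ and $N=n$. Otherwise set $\bar x=\sum\omega_ix_i/\sum\omega_i$ and $N=n-1$. Let $\ell_1\ge\dots\ge\ell_N$ be the largest eigenvalues of $\sum_i\omega_i(x_i-\bar x)(x_i-\bar x)^\top$, padded with zeros if $d<N$. Define

$$\hat\tau_q=\sum_{i\ne j}(\ell_j-\ell_i)^{-q},\qquad \hat\kappa_j=\frac N{\hat\tau_1\sum_i\ell_i},\qquad \hat V=\frac{2\hat\tau_2}{\hat\tau_1^2}-\frac{4\hat\kappa_j}N+\frac{2\sum_i\ell_i^2}{N(\sum_i\ell_i)^2}.$$

With unit weights, $1/\hat\tau_1$ is essentially the estimator of Bai and Ding (2012).

**Assumption 2 (Pilots).** Put $A=\Sigma^{1/2}P\Sigma^{1/2}/\operatorname{tr}(P\Sigma)$ and $\Psi=1+(n\kappa_j)^{-1}$. Then

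$$\sqrt n\log n\,\big(\Psi\|A\|+\Psi^2\|A\|_F^2/\gamma_j\big)=o_P(1).$$

If the location is unknown, we also require (2) and

$$\varepsilon_\mu:=\max_i\frac{(\hat\mu-\mu)^\top P(\hat\mu-\mu)}{\zeta_i^2\operatorname{tr}(P\Sigma)}=o_P\big(\Psi^{-1}n^{-1/2}\big).$$

The first condition asks that $A$ have large effective rank. It does not require $P$ to estimate $\Sigma^{-1}$.

**Theorem 2 (One-sample limit).** Suppose that Assumption 1 holds and $\limsup D_j/n<1$. Let the data be Gaussian with unit weights, or elliptical with pilots satisfying Assumption 2. Then

$$\frac{\log\hat\kappa_j-\log\kappa_j}{\sqrt V}\xrightarrow{\mathcal D}N(0,1),\qquad \frac{\hat V}V\xrightarrow{P}1,\qquad V=\frac{\sigma_j^2}n+\frac{2D_j}{n(n-D_j)}.$$

In particular, $\hat\kappa_j$ and $\hat V$ are positive with probability tending to one. Statistics involving them may be defined arbitrarily otherwise.

### 3.3 Pilot constructions

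**Proposition 1.** Suppose that Assumption 1 holds and $\limsup D_j/n<1$.

(i) Let the location be known, $\lambda_1=O(\lambda_j)$, and $\gamma_j\min(n,\kappa_j^{-1})/(\sqrt n\log n)\to\infty$. Then $P=I$ satisfies Assumption 2.

(ii) Suppose that $c\le\lambda_k\le C$ for $k>m$, where $m=o(n)$. Suppose also that $n=O(d)$, $d=O(n\lambda_j)$ and $\sqrt n\gamma_j/\log n\to\infty$. Choose an even $n_0=o(n)$ with $n_0\ge\max(2m,n^{3/4})$ and $n_0\gamma_j/(\sqrt n\log n)\to\infty$. Set aside $n_0$ pairs of observations, and let $P$ project onto the orthogonal complement of their $n_0$ differences. Then Assumption 2 holds for known location. It also holds for unknown location, with $\hat\mu$ the mean of the reserved observations, under (2) with a fixed mixing law satisfying $\mathbb E(\zeta^2+\zeta^{-8})<\infty$.

Part (ii) needs no sparsity and includes $t$ laws with more than two degrees of freedom. Reserving $o(n)$ observations changes $V$ by a factor $1+o(1)$. The idea of normalizing by an idiosyncratic projection comes from Ding and Zheng (2024).

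## 4 Two-Sample Tests

### 4.1 The power envelope

Write $V_{12}=V^{(1)}+V^{(2)}$, evaluated at the center of $\mathcal N(C)$.

**Theorem 3 (Lower bound).** Let both populations have the form (2), with known locations and known mixing laws. Suppose that the central pair satisfies Assumption 1 in each group. For every $h>0$ there is a $C$ such that the following holds for all tests $\varphi$ with $\limsup\sup_{\mathcal N(C),\,\vartheta=0}\mathbb E\varphi\le\alpha$.

(i) If $\limsup D_j^{(r)}/n_r<1$ and $D_j^{(r)}-D_j^{(r)}(J_r)=o(n_r)$ for $r=1,2$, then

$$\limsup\ \inf_{\mathcal N(C),\ |\vartheta|\ge h\sqrt{V_{12}}}\mathbb E\varphi\le\pi_\alpha(h).$$

(ii) If $\liminf D_j^{(1)}(J_1)/n_1\ge1$, then

$$\limsup\ \inf_{\mathcal N(C),\ |\vartheta|\ge h/\sqrt{n_1}}\mathbb E\varphi\le\alpha .$$

The bounds apply in particular to tests that must be valid for all elliptical laws.

**Corollary 1.** Consider one population of the form (2), with all eigenvectors unknown. Suppose that Assumption 1 holds and $D_j/n\not\to0$. Then no estimator $\tilde\kappa_j$ satisfies $\sqrt n(\tilde\kappa_j/\kappa_j-1)/\sigma_j\xrightarrow{\mathcal D}N(0,1)$ along all sequences in all the neighborhoods of Section 2.2.

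### 4.2 A test attaining the envelope

We reject $\mathbb H_0$ when

$$\big|\log\hat\kappa_j^{(1)}-\log\hat\kappa_j^{(2)}\big|>z_{1-\alpha/2}\big(\hat V^{(1)}+\hat V^{(2)}\big)^{1/2}.\tag{4}$$

**Theorem 4 (Attainment).** Suppose that the conditions of Theorem 2 hold in each group. If $|\vartheta|/\sqrt{V^{(1)}+V^{(2)}}\to h\in[0,\infty]$, the rejection probability of (4) tends to $\pi_\alpha(h)$. The test has asymptotic level $\alpha$ on $\mathcal N(C)$ and attains the bound of Theorem 3(i) for Gaussian data. The same holds for scale mixtures under the conditions of Proposition 1.

## 5 Examples

### 5.1 Slowly growing factor rank

Let $d\ge n$, let $m\to\infty$ with $m=o(n)$, and fix $\chi>0$. Take $\Sigma=LL^\top+I/2$, with $L$ of rank $m$ and

$$\lambda_2=\dots=\lambda_m=\Big(1-\sqrt{m/(\chi n)}\Big)\lambda_1 .$$

The trace constraint gives $\lambda_1\sim d/(2m)$. If the factor space is spanned by $m$ vectors of the discrete cosine basis, the rows of $L$ stay bounded under all rotations of that space.

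Here $n\gamma_1^2=m/\chi\to\infty$. With $J=\{2,\dots,m\}$ we have $D_1(J)/n\to\chi$ and $D_1-D_1(J)=O(m^2/d)=o(n)$. Formula (1) predicts variance $2/n$. The optimal variance is $2/\{n(1-\chi)\}$ for $\chi<1$, and root-$n$ testing is impossible for $\chi\ge1$. This happens although the factor space is known and the noise is white. For $\chi<1$, Proposition 1(ii) applies once $m/\log^2n\to\infty$.

### 5.2 Weak and interior components

Suppose that $\lambda_1\to\infty$ and the other eigenvalues are bounded. Then $D_1\sim\lambda_1^{-2}\sum_{k>1}\lambda_k^2$. The critical factor strength is therefore $(n^{-1}\sum_{k>1}\lambda_k^2)^{1/2}$, with constant exactly one.

For an interior component, an eigenvalue at $2\lambda_j$ costs four observations and one at $\lambda_j/2$ costs one. Every stronger component costs more than one observation, however well separated it is.

## 6 Concluding Remarks

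Under Assumption 1, the single ratio $D_j/n$ governs the effects of factor rank, strength and spacing on eigenvalue testing. Three questions are not settled here. For $D_j\ge n$, we exclude the root-$n$ rate without identifying the slower optimal rate. Gaps of order $n^{-1/2}$ or smaller are covered only by inequality (3). For non-Gaussian data, attainment is proved only under Assumption 2.

# Supplementary Material

## A Proofs

### A.1 Proofs for Section 3

We work in the eigenbasis of $\Sigma$ and rescale so that $\lambda_j=1$. For $k\ne j$, write $\beta_k=\lambda_k$ and $a_k=\beta_k/(1-\beta_k)$. Dropping the index $j$, we have $D=\sum a_k^2$ and $|a_k|\le\min(1,\beta_k)/\gamma$. In particular,

$$\kappa_jD\le\gamma^{-2}.\tag{A.1}$$

Let $g$ and $g_k$, $k\ne j$, be independent $N_N(0,I)$ vectors. Let $G$ have columns $g_k$ and let $B=\operatorname{Diag}(\beta_k)$. The Gram matrix of $N$ Gaussian observations is

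$$M=gg^\top+M',\qquad M'=GBG^\top .$$

For its eigenpairs $(\ell_i,v_i)$, put $w_i=(g^\top v_i)^2$ and $e_i=w_i+\|BG^\top v_i\|^2$. The singular value decomposition of the data gives $\Pi_N=\sum_{\ell_i>0}w_i^2/e_i\le\|g\|^2$.

Lemmas A.2–A.4 assume that, for a fixed $\epsilon>0$,

$$\eta:=(\gamma\sqrt N)^{-1}\to0,\qquad D\le(1-\epsilon)N.\tag{A.2}$$

They hold along every such sequence, and hence uniformly. Set

$$\nu=N-D,\qquad\psi=N+\sum_ka_k,\qquad R(z)=(zI-M')^{-1},\qquad R_0=R(\psi),$$

and $Z=g^\top R_0g-\operatorname{tr}R_0$. Negative $a_k$ satisfy $|a_k|\le a_k^2$, and positive ones satisfy $a_k\le\beta_k+a_k^2$. Hence $\epsilon N\le\psi\le2N+\kappa_j^{-1}$.

The following lemmas are proved in Section A.3.

**Lemma A.1 (Two further observations).** Let $W_N=\sum_{i\le N}z_iz_i^\top$, with $z_i$ independent standard Gaussian vectors in $\mathbb R^d$. Let $f$ be a square-integrable function of $W_N$, and put $f^+=\mathbb E(f\mid W_{N+2})$. Then $f^+$ has a Gaussian Sobolev gradient in $(z_1,\dots,z_{N+2})$, and

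$$\mathbb Ef^2\ge\mathbb E(f^+)^2+N^{-1}\mathbb E\|\nabla f^+\|^2 .$$

**Lemma A.2 (The resolvent at $\psi$).** We have

$$\operatorname{tr}R_0=1+o_P(N^{-1/2}),\qquad\nu\operatorname{tr}R_0^2\xrightarrow{P}1,\qquad\|R_0\|=O_P\big(\sqrt{\eta/N}\big).$$

With probability tending to one, exactly $j-1$ eigenvalues of $M'$ exceed $\psi$.

**Lemma A.3 (The isolated eigenvalue).** Let $\Delta,\Delta^*$ be symmetric matrices, with $(\Delta,G)$ independent of $g$. Suppose that

$$\psi\|\Delta\|=o_P\big(\sqrt{N/\eta}\big),\qquad\psi\|\Delta^*-\Delta\|=o_P(\sqrt N).$$

If $\hat\tau_q$ is computed from the eigenvalues of $(I+\Delta^*)^{-1}M$, then

$$\hat\tau_1=1-Z+\operatorname{tr}(\Delta R_0)+o_P(N^{-1/2}),\qquad\nu\hat\tau_2\xrightarrow{P}1 .$$

For $M$ itself, $v_j$ is proportional to $R(\ell_j)g$ with probability tending to one, and

$$\ell_j=\psi+\nu Z+o_P(\sqrt N),\qquad w_j=\|R(\ell_j)g\|^{-2}=\nu+o_P(N),\qquad\min_{i\ne j}\frac{|\ell_i-\psi|}{\sqrt N}\xrightarrow{P}\infty .$$

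**Lemma A.4 (Overlaps).** $\mathbb E\Pi_N\le\nu^2/N+o(N)$.

**Proof of Theorem 1.** (i) Write $y_i=\Sigma^{1/2}z_i$. The score of the spectrum is

$$f=\mathbb E\big[\tfrac12\{(W_n)_{jj}-n\}\,\big|\,\text{spectrum at size }n\big],$$

and $\mathcal I_j=\mathbb Ef^2$. Put $f_N=\mathbb E(f\mid W_N)$ for $N\ge n$. Independence of the increments of $W_N$ gives $f_{N+2}=f_N^+$. Lemma A.1 therefore telescopes to

$$\mathcal I_j\ge\sum_{N=n+2,\,n+4,\ldots}\frac{\mathbb E\|\nabla f_N\|^2}{N-2}.\tag{A.3}$$

Given $W_N$, the $N\times d$ data matrix has a law invariant under left rotations. The Gram matrix of its first $n$ rows is thus a corner of a Haar conjugate of $M$. It follows that $f_N$ depends only on the eigenvalues of $M$.

The nonzero eigenvalues are almost surely simple. Their gradients with respect to $(g,G)$ are $2v_iv_i^\top(g,GB)$. These are mutually orthogonal, with squared norms $4e_i$. The eigenvalue map is therefore a submersion on an open set of full measure, and $\nabla f_N$ lies almost everywhere in the span of these gradients. The projection of $(g,0)$ onto that span has squared norm $\sum w_i^2/e_i=\Pi_N$.

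Observations after the $n$th are independent of $f$. Gaussian integration by parts now gives

$$\mathcal I_j=\tfrac12\mathbb E\{f_N(\|g\|^2-N)\}=\tfrac12\mathbb E\langle\nabla f_N,(g,0)\rangle\le\tfrac12\big(\mathbb E\|\nabla f_N\|^2\;\mathbb E\Pi_N\big)^{1/2}.$$

Substitution into (A.3) proves (3).

(ii) First suppose that $D\le(1-\epsilon)n$. Apply Lemma A.4 for $n\le N\le Kn$, with $K$ fixed. Then (3) gives

$$\mathcal I_j^{-1}\ge(1+o(1))\Big(\frac2{n-D}-\frac2{Kn-D}\Big).$$

Letting $K\to\infty$ yields $\mathcal I_j\le(n-D)/2+o(n)$.

For the reverse inequality, take $N=n$ and $T=(\ell_j-\psi)/\sqrt{2\nu}$. Lemmas A.2 and A.3 show that $T$ is asymptotically standard normal, since $\|R_0\|/\|R_0\|_F\to0$ in probability. Let $\phi_K(x)=K\tanh(x/K)$. Integration by parts gives

$$\mathbb E\{f\phi_K(T)\}=\mathbb E\{\phi_K'(T)w_j\}/\sqrt{2\nu}.$$

The variables $w_j/\nu\le\|g\|^2/\nu$ are uniformly integrable and tend to one. Cauchy–Schwarz, followed by $K\to\infty$, gives $\mathcal I_j\ge\nu/2-o(n)$.

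Finally, suppose that $D>(1-\epsilon)n$. Each summand of $D$ is at most $\gamma^{-2}=o(n)$. Hence some $J$ satisfies $(1-\epsilon)n-\gamma^{-2}\le D(J)\le(1-\epsilon)n$. The spectrum of $M$ can be simulated from that of $gg^\top+\sum_J\beta_kg_kg_k^\top$, by applying a Haar conjugation and adding independent copies of the missing terms. This simulation does not involve $\lambda_j$, so it cannot increase information. Thus $\mathcal I_j\le\epsilon n/2+o(n)$. Passing to subsequences and letting $\epsilon\downarrow0$ completes the proof. ∎

**Proof of Theorem 2.** Write $x_i-\mu=\zeta_iy_i$, where $y_i=\Sigma^{1/2}z_i$, and let $Y$ have rows $y_i^\top$. With known location, every elliptical law has this representation with $\zeta_i=\xi_i/\|z_i\|$. The $\zeta_i$ then cancel from the weighted statistic, and we put $U=I_n$. With unknown location, condition on the $\zeta_i$, and let the columns of $U$ be an orthonormal basis of $b^\perp$, where $b=(\zeta_i^{-1})_i$. In both cases, condition on the pilots.

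Define $d_i^*$ by $1+d_i^*=\{\omega_i\zeta_i^2\operatorname{tr}(P\Sigma)\}^{-1}$, and let $K=I+\operatorname{Diag}(d_i^*)$. In the unknown-location case,

$$K^{-1}-\frac{K^{-1}bb^\top K^{-1}}{b^\top K^{-1}b}=U(U^\top KU)^{-1}U^\top .$$

In both cases, therefore, the $\ell_i$ are proportional to the eigenvalues of $(I+\Delta^*)^{-1}M$, where $\Delta^*=U^\top\operatorname{Diag}(d_i^*)U$. Here $M=U^\top YY^\top U$ is a Gaussian Gram matrix of size $N$. For Gaussian data with unit weights, the same holds with $\Delta^*=0$, and we take $\Delta=0$ below.

Let $A^0$ be $A$ with its $j$th row and column set to zero. Put $d_i=z_i^\top A^0z_i-\operatorname{tr}A^0$ and $\Delta=U^\top\operatorname{Diag}(d_i)U$. Then $(\Delta,G)$ is independent of $g$. Bernstein's inequality and a union bound give

$$\max_i|d_i|=O_P\big(\|A\|_F\sqrt{\log n}+\|A\|\log n\big),\qquad\max_i|d_i^*-d_i|=O_P\big(\|A\|\log n+\varepsilon_\mu\big).$$

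For the second bound, note that $A-A^0$ has rank at most two and norm at most $2\|A\|$. The location cross term is Gaussian with variance at most $4\|A\|\varepsilon_\mu$. Since $\psi\le2n\Psi$, Assumption 2 implies the hypotheses of Lemma A.3. It also gives $\max d_i^2+\max|d_i^*-d_i|=o_P(n^{-1/2})$.

We next bound $\operatorname{tr}(\Delta R_0)$. Given its spectrum, $R_0$ is a Haar conjugate of a diagonal matrix. Thus $(UR_0U^\top)_{ii}$ has conditional mean $(UU^\top)_{ii}\operatorname{tr}R_0/N$ and conditional variance at most $2\operatorname{tr}R_0^2/N^2$. Also, $|\operatorname{tr}\Delta|\le|\sum d_i|+\max|d_i|=o_P(\sqrt n)$. By Cauchy–Schwarz,

$$|\operatorname{tr}(\Delta R_0)|\le\frac{|\operatorname{tr}\Delta|\,|\operatorname{tr}R_0|}N+\sqrt n\max_i|d_i|\;O_P(n^{-1})=o_P(n^{-1/2}).$$

Now let $t=\kappa_j^{-1}$ be the rescaled trace. The independent variables $d_i\|y_i\|^2$ have mean in $[0,2\|A\|t]$ and second moment at most $C\|A\|_F^2t^2$. Their sum is therefore $o_P(\sqrt n\,t)$. Replacing $Y$ by $UU^\top Y$ subtracts a matrix of Frobenius norm $O_P(\sqrt t)$, so the absolute changes in the squared row norms sum to $O_P(\sqrt n\,t)$. Hence $\operatorname{tr}(\Delta M)=o_P(\sqrt n\,t)$, and

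$$\operatorname{tr}\{(I+\Delta^*)^{-1}M\}=\{1+o_P(n^{-1/2})\}\operatorname{tr}M .$$

With $Q=R_0-\kappa_jI/N$, Lemma A.3 now yields

$$\log\frac{\hat\kappa_j}{\kappa_j}=(g^\top Qg-\operatorname{tr}Q)-\frac1N\sum_{k\ne j}\kappa_k(\|g_k\|^2-N)+o_P(n^{-1/2}).$$

Given $G$, the first term has variance $2/\nu-4\kappa_j/N+2\kappa_j^2/N+o_P(1/n)$, and $\|Q\|=o_P(n^{-1/2})$. The second term depends only on $G$, has variance $2\sum_{k\ne j}\kappa_k^2/N$, and satisfies Lyapunov's condition. These variances sum to $V+o_P(1/n)$, and $V\asymp1/n$. Conditional characteristic functions give the normal limit.

Finally, the weights change all eigenvalues by factors $1+o_P(1)$, and the Gaussian sample covariance has Frobenius error $O_P(t/\sqrt n)$. Hence $\sum\ell_i^2/(\sum\ell_i)^2=\sum\kappa_k^2+o_P(1)$. Together with Lemma A.3, this proves $\hat V/V\to1$. ∎

**Proof of Proposition 1.** (i) Put $t=\kappa_j^{-1}$ and $t_*=\min(n,t)$, so that $\Psi\le2t/t_*$. The $\beta_k$ are bounded, so $\|A\|\le C/t$ and $t^2\|A\|_F^2\le C\min(t,1+D)\le Ct_*$. Both $\Psi\|A\|$ and $\Psi^2\|A\|_F^2$ are therefore $O(1/t_*)$.

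(ii) Return to the normalization $\operatorname{tr}\Sigma=d$. The differences are independent centered elliptical vectors with shape $\Sigma$. Their span is distributed as that of $n_0$ independent $N_d(0,\Sigma)$ vectors. For such a span, Theorem 10.6 of Halko, Martinsson and Tropp (2011), with target rank and oversampling both equal to $n_0/2$, gives

$$\mathbb E\|P\Sigma^{1/2}\|\le C\lambda_{n_0/2+1}^{1/2}+C\Big(n_0^{-1}\sum_{k>n_0/2}\lambda_k\Big)^{1/2}.$$

Since $\operatorname{tr}(P\Sigma)\ge c(d-n_0)$, we obtain $\|A\|_F^2\le\|A\|=O_P(1/n_0)$. Also $\Psi=O(1)$, which proves the first condition. For the location, $\|\hat\mu-\mu\|^2=O_P(d/n_0)$ and $\max\zeta_i^{-2}=o_P(n^{1/4})$. Thus $\varepsilon_\mu=o_P(n^{-1/2})$. ∎

### A.2 Proofs for Section 4

The next lemma turns an information bound into a power bound without expanding the likelihood. It applies to smooth Gaussian families averaged over a compact group, for which expectations of bounded functions may be differentiated using the score.

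**Lemma A.5.** Let $(\mathbb P_{n,u})_{|u|\le h}$ be such families, with Fisher information at most $1+o(1)$ uniformly in $u$. Suppose that some statistics $T_n$ satisfy $T_n-u\xrightarrow{\mathcal D}N(0,1)$ under $\mathbb P_{n,u}$ for each $u$. If $\limsup\mathbb E_0\varphi\le\alpha$, then

$$\limsup\tfrac12(\mathbb E_h\varphi+\mathbb E_{-h}\varphi)\le\pi_\alpha(h).$$

**Proof of Theorem 3.** Data from (2) can be simulated from centered Gaussian data, so it suffices to treat the latter. Give $O_1,O_2$ independent Haar distributions on their permitted groups.

In either sample, the coordinates outside $J_r\cup\{j\}$ are independent of the rest and carry no information about $\lambda_j$. The remaining block is invariant under rotations on both sides, so its spectrum is sufficient. By Theorem 1, the score $f$ for $\log\lambda_j$ has variance

$$\tfrac12\{n-D(J)\}_++o(n).\tag{A.4}$$

This is uniform over $\mathcal N(C)$, because each $a_k$ changes there by a relative amount $O(\eta)$.

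(i) In each group, with $\operatorname{tr}\Sigma=d$ and $\nu=n-D$, consider the path

$$\frac1{\lambda_k(s)}=\frac{\exp(-2s\,1_{\{k=j\}}/\nu)}{\lambda_k}+\frac{2s}{nd}.$$

For $s=O(\sqrt n)$,

$$\log\frac{\lambda_k(s)}{\lambda_k}=\frac{2s\,1_{\{k=j\}}}\nu-\frac{2s\kappa_k}n+O(s^2/n^2).$$

By (A.1), $\kappa_j/\nu=\kappa_j/n+o(1/n)$. Therefore $\log\kappa_j(s)-\log\kappa_j=sV\{1+o(1)\}$.

The score for $s$ is

$$\{1+o(1)\}\frac2\nu f-\frac{\operatorname{tr}M-\mathbb E\operatorname{tr}M}{nd}.$$

Because $\operatorname{tr}M$ is observed, $\operatorname{Cov}(f,\operatorname{tr}M)=n\lambda_j(s)$. By (A.4), the variance of this score is

$$\frac2\nu-\frac{4\kappa_j}\nu+\frac2n\sum_k\kappa_k^2+o(1/n)=V\{1+o(1)\}.$$

Take $s=uV_{12}^{-1/2}$ in group 1 and its negative in group 2, for $|u|\le h+1$. These paths lie in $\mathcal N(C)$ for some $C$. The information about $u$ is $1+o(1)$, and $\vartheta=u\sqrt{V_{12}}\{1+o(1)\}$.

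By Theorem 2, the rotation-invariant statistic $T_n=(\log\hat\kappa_j^{(1)}-\log\hat\kappa_j^{(2)})/\sqrt{V_{12}}$ satisfies the hypothesis of Lemma A.5. Apply that lemma at $h'\in(h,h+1)$. The smallest power is at most the average power, and letting $h'\downarrow h$ proves (i).

(ii) Multiply only $\lambda_j^{(1)}$ by $e^s$, for $0\le s\le C/\sqrt{n_1}$. Since $\limsup\kappa_j^{(1)}<1$, the endpoint has $\vartheta\ge h/\sqrt{n_1}$ when $C$ is large. By (A.4), the derivative of the averaged power along this path is $o(\sqrt{n_1})$. The averaged power therefore changes by $o(1)$. ∎

**Proof of Corollary 1.** Pass to a subsequence on which $D_j/n\to\chi\in(0,\infty]$, and take two identical central populations. Such an estimator would give a test of asymptotic level $\alpha$ whose worst-case power at separation $h(2\sigma_j^2/n)^{1/2}$ is at least $\pi_\alpha(h)-o(1)$. This contradicts Theorem 3(i) if $\chi<1$, and Theorem 3(ii) otherwise. ∎

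**Proof of Theorem 4.** The limiting power follows from Theorem 2, independence of the samples and Slutsky's theorem. Along any sequence in $\mathcal N(C)$, the quantities $\gamma_j$, $D_j$, $\kappa_k$ and $V$ change by factors $1+o(1)$. The hypotheses of Theorem 2 and Proposition 1 therefore persist, which gives the uniform statements. ∎

### A.3 Proofs of auxiliary lemmas

**Proof of Lemma A.1.** We use the expansion of Faraut and Korányi (1990, Theorem 3.8). For real symmetric $d\times d$ matrices $S,T$ of norm less than one,

$$\det(I-ST)^{-a}=\sum_{\mathbf m}(a)_{\mathbf m}K_{\mathbf m}(S,T),\qquad(a)_{\mathbf m}=\prod_i\Big(a-\frac{i-1}2\Big)_{m_i}.$$

The sum is over partitions with at most $d$ parts, and $(x)_m$ is the rising factorial. Each $K_{\mathbf m}$ is a positive semidefinite kernel. It does not depend on $a$ and is homogeneous of degree $|\mathbf m|$ in each argument.

For $a=N/2$ and $|\mathbf m|=k$, we claim that

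$$(a+1)_{\mathbf m}\ge(1+k/a)(a)_{\mathbf m}.\tag{A.5}$$

If $\mathbf m$ has more than $N$ parts, the right side vanishes and the left side is nonnegative. Otherwise,

$$\frac{(a+1)_{\mathbf m}}{(a)_{\mathbf m}}=\prod_{i:\,m_i>0}\Big(1+\frac{m_i}{a-(i-1)/2}\Big)\ge1+\frac ka .$$

For $\|S\|<1/2$, let $\Lambda_S^N$ be the likelihood ratio of $N$ observations from $N_d(0,I+S)$ against $N_d(0,I)$. By uniqueness of Laplace transforms, these ratios span a dense subspace of $L^2(W_N)$. Direct integration gives

$$\mathbb E\Lambda_S^N\Lambda_T^N=\det(I-ST)^{-N/2},\qquad\mathbb E(\Lambda_S^{N+2}\mid z_1,\dots,z_N)=\Lambda_S^N .$$

The Ornstein–Uhlenbeck semigroup sends $\Lambda_S^N$ to $\Lambda^N_{e^{-2t}S}$. The part $\Lambda_{S,k}^N$ of degree $k$ in $S$ is therefore the projection of $\Lambda_S^N$ onto the Wiener chaos of order $2k$. Thus $L^2(W_N)$ is the orthogonal sum of the spaces $\mathcal H_{N,k}=\operatorname{span}_S\Lambda_{S,k}^N$.

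Let $p=\sum_lc_l\Lambda_{S_l,k}^{N+2}$. Its conditional expectation given $z_1,\dots,z_N$ is $p^-=\sum_lc_l\Lambda_{S_l,k}^N$. By (A.5) and positivity of the kernels, $\mathbb Ep^2\ge(1+2k/N)\mathbb E(p^-)^2$.

Write $f_{(k)}$ and $f^+_{(k)}$ for the components of $f$ and $f^+$ in these decompositions. Since $\mathbb E(f^+p)=\mathbb E(fp)=\mathbb E(f_{(k)}p^-)$, taking the supremum over $p$ of unit norm gives

$$(1+2k/N)\,\mathbb E(f^+_{(k)})^2\le\mathbb Ef_{(k)}^2 .$$

Sum over $k$ and use $\mathbb E\|\nabla f^+\|^2=\sum_k2k\,\mathbb E(f^+_{(k)})^2$. ∎

**Proof of Lemma A.2.** We add the rank-one terms one at a time while moving the spectral parameter. This adapts the barrier method of Batson, Spielman and Srivastava (2012) and Srivastava and Vershynin (2013).

Relabel the indices $k\ne j$ as $1,2,\ldots$, and put $\theta_k=a_k/\sqrt N$. Then $|\theta_k|\le\eta$ and $\sum\theta_k^2\le1-\epsilon$. Define

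$$S_k=\sqrt N\Big\{\Big(N+\sum_{l\le k}a_l\Big)I-\sum_{l\le k}\beta_lg_lg_l^\top\Big\}^{-1}.$$

We track

$$u=\operatorname{tr}S-\sqrt N,\qquad H=\operatorname{tr}S^2,\qquad F=\operatorname{tr}S^4,\qquad\mathcal L=u^2+F+\eta^2.$$

Initially $u=0$, $H=1$ and $F=1/N\le\eta^2$. Stop the process when $|u|>1$ or $H>2/\epsilon$.

Consider step $k$ before stopping, and write $\theta=\theta_k$. Set $T=S(I+\theta S)^{-1}$, $Q_q=g_k^\top T^qg_k$ and $y=Q_1-\sqrt N$. The Sherman–Morrison formula gives

$$S^+=T+\tilde\theta\,Tg_kg_k^\top T,\qquad\tilde\theta=\frac\theta{1-\theta y}.$$

Conditionally on the past, $y$ has mean $u+O(\eta)$ and bounded moments of every order. The probability that $|\theta y|>1/2$ at some step is thus at most $C\sum\theta_k^4=o(1)$. On such steps, replace $\tilde\theta$ by $\theta$. The modified process agrees with the original with probability tending to one, and always satisfies

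$$|\tilde\theta|\le2|\theta|,\qquad|\tilde\theta-\theta|\le2\theta^2|y|,\qquad|\tilde\theta-\theta-\theta^2y|\le2|\theta|^3y^2 .$$

Using $S=T+\theta ST$ and expanding the traces, we obtain

$$\begin{aligned}
u^+-u&=\tilde\theta Q_2-\theta\operatorname{tr}T^2-\theta^2\operatorname{tr}(ST^2),\\
H^+-H&=2\tilde\theta Q_3-2\theta\operatorname{tr}T^3+\tilde\theta^2Q_2^2+O(\theta^2F),\\
F^+-F&=4\tilde\theta Q_5-4\theta\operatorname{tr}T^5+\tilde\theta^2(4Q_2Q_4+2Q_3^2)+4\tilde\theta^3Q_2^2Q_3+\tilde\theta^4Q_2^4+O(\theta^2F).
\end{aligned}$$

Conditionally, $\mathbb EQ_q=\operatorname{tr}T^q$ and $\operatorname{Cov}(Q_q,Q_{q'})=2\operatorname{tr}T^{q+q'}$. Each fixed $L^r$ norm is $O(1)$ for $Q_2$, $O(\sqrt F)$ for $Q_3$, and $O(F)$ for $Q_4$ and $Q_5$. The terms linear in $\theta$ have mean zero, and $\mathbb E(yQ_2)=O(\sqrt{\mathcal L})$. Consequently, still conditionally,

$$\begin{gathered}
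\mathbb E(u^+-u)=O(\theta^2\sqrt{\mathcal L}),\qquad\mathbb E(H^+-H)=\theta^2H^2+O(\theta^2\sqrt{\mathcal L}),\\
\mathbb E(u^+-u)^2+\mathbb E(H^+-H)^2+|\mathbb E(F^+-F)|\le C\theta^2\mathcal L .
\end{gathered}$$

Hence $\mathbb E\mathcal L^+\le(1+C\theta^2)\mathcal L$. For the stopped process, this gives $\mathbb E\mathcal L_k\le C\eta^2$. The maximal inequality for nonnegative supermartingales gives $\max_k\mathcal L_k=O_P(\eta^2)$. Doob's inequality then yields

$$H_k=1+\sum_{l\le k}\theta_l^2H_{l-1}^2+O_P(\eta),$$

uniformly up to and including the stopping time.

The sequence $h_k=(1-\sum_{l\le k}\theta_l^2)^{-1}\le1/\epsilon$ satisfies the same recursion with error $O(\eta^2)$. By the discrete Gronwall inequality, $\max_k|H_k-h_k|=O_P(\eta)$. The process is therefore not stopped, with probability tending to one. Its final value is $\sqrt NR_0$, and the three estimates follow, using $\|S\|\le F^{1/4}$.

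It remains to count eigenvalues. At each step $T$ has the same inertia as $S$, because $|\theta|\|S\|<1$. Subtracting the rank-one term from $T^{-1}$ creates at most one negative eigenvalue, and multiplies the determinant by $(1-\beta_k)(1-\theta y)$. It therefore creates one exactly when $\beta_k>1$, which occurs $j-1$ times. ∎

**Proof of Lemma A.3.** First take $\Delta^*=\Delta$. The hypothesis implies $\psi\|\Delta\|^2=o_P(\sqrt N)$ and $\|\Delta\|=o_P(1)$. Choose deterministic $r_N=o(\sqrt{N/\eta})$ with $\sqrt N+\psi\|\Delta\|=o_P(r_N)$. For $|x-\psi|\le r_N$, put

$$E_x=(x-\psi)I+x\Delta,\qquad\bar R(x)=\{x(I+\Delta)-M'\}^{-1}=(I+R_0E_x)^{-1}R_0 .$$

Uniformly on this interval, $\|R_0E_x\|=o_P(1)$. Hence $\bar R(x)$ exists and has the inertia of $R_0$. Moreover, $\|\bar R(x)-R_0\|_F$ and $\|\{\bar R(x)-R_0\}g\|$ are uniformly $o_P(N^{-1/2})$.

By Lemma A.2, $\|R_0g\|^2=\{1+o_P(1)\}/\nu$. Both $\bar\tau(x)=\operatorname{tr}\bar R(x)$ and $\bar s(x)=g^\top\bar R(x)g$ therefore have derivative $-\{1+o_P(1)\}/\nu$, uniformly. Also,

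$$\bar\tau(\psi)-1=o_P(N^{-1/2})+O_P(\psi\|\Delta\|/N).$$

So $\bar\tau(x_0)=1$ at a point $x_0=\psi+o_P(\sqrt N)+O_P(\psi\|\Delta\|)$ that does not depend on $g$. A conditional variance calculation gives $\bar s(x_0)=1+Z+o_P(N^{-1/2})$. Thus $\bar s(\ell)=1$ at a point satisfying

$$\ell=x_0+\nu Z+o_P(\sqrt N),\qquad\bar\tau(\ell)=1-Z+o_P(N^{-1/2}).$$

This $\ell$ is an eigenvalue of $(I+\Delta)^{-1}M$, with eigenvector $\bar R(\ell)g$. The interval contains no eigenvalue of $(I+\Delta)^{-1}M'$, and exactly $j-1$ of them lie above it. By interlacing, $\ell=\ell_j$ and no other $\ell_i$ lies in the interval. Taking $\Delta=0$ proves the assertions about $M$.

Interlacing on each side of $\ell_j$ also shows that $\hat\tau_q$ differs from $\operatorname{tr}[\{(I+\Delta)\bar R(\ell_j)\}^q]$ by $O(\|\bar R(\ell_j)\|^q)=o_P(N^{-q/2})$. Furthermore,

$$|\operatorname{tr}[\Delta\{\bar R(\ell_j)-R_0\}]|\le\|\Delta\|\,\|E_{\ell_j}\|\,\|R_0\|_F\|\bar R(\ell_j)\|_F=o_P(N^{-1/2}).$$

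This proves the expansions when $\Delta^*=\Delta$.

Replacing $\Delta$ by $\Delta^*$ multiplies each eigenvalue by $1+O(\rho)$, where $\rho=\|\Delta^*-\Delta\|$, by the min–max principle. Each difference $\ell_j-\ell_i$ changes by at most $C\rho(\psi+|\ell_j-\ell_i|)$. This is a relative change of $o_P(1)$, uniformly in $i$, which handles $\hat\tau_2$. The change in $\hat\tau_1$ is at most $C\rho(\psi\hat\tau_2+\sqrt{N\hat\tau_2})=o_P(N^{-1/2})$. ∎

**Proof of Lemma A.4.** Bernstein's inequality on a net of the sphere shows that, for weights $c_k\ge0$ and $x\ge0$,

$$\Big\|\sum_kc_k(g_kg_k^\top-I)\Big\|\le C\Big\{\sqrt{N+x}\,\|c\|+(N+x)\max_kc_k\Big\}\tag{A.6}$$

with probability at least $1-2e^{-x}$. Fix a large $L$. Below, $\Xi$ denotes a function of $G$ whose moments of each fixed order are eventually bounded. It may change between lines and may depend on $L$.

*Step 1: a bound that permits very large eigenvalues.* Split $G$, $B$ and $M'$ into parts with subscripts 1 and 2, according as $\beta_k>2$ or $\beta_k\le2$. The matrix $G_1$ has $q\le D$ columns. Its pseudoinverse satisfies

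$$\mathbb P\Big\{\|G_1^\dagger\|>\frac{e\sqrt N\,x}{N-q+1}\Big\}\le x^{-(N-q)},\qquad x\ge1$$

(Halko, Martinsson and Tropp, 2011, Proposition 10.4). Hence $\|G_1^\dagger\|\le\Xi/\sqrt N$.

In the second part, $\sum\beta_k^2\le D$ and $|\psi-\sum\beta_k|\le N+D$. Thus (A.6) gives $\|M_2-\psi I\|\le N\Xi$ and $\|G_2B_2\|\le\sqrt N\Xi$. Now use the identity $R(z)G_1B_1G_1^\top=R(z)(zI-M_2)-I$. For $|z-\psi|\le2LN$, it gives

$$\|R(z)GB\|\le\Xi\big(\sqrt N\|R(z)\|+N^{-1/2}\big),\qquad\|R(z)GB\|_F\le\Xi\big(\sqrt N\|R(z)\|_F+1\big).\tag{A.7}$$

*Step 2: the term $i=j$.* Let $R_k$ be the resolvent at $\psi$ with column $k$ removed. Apply Lemma A.2 without that column, and shift the spectral parameter by $a_k=o(\sqrt N)$. Uniformly in $k$, this gives $g_k^\top R_kg_k=1+O_P(N^{-1/2})$ and $\nu\|R_kg_k\|^2\to1$ in probability. Since

$$\beta_kR_0g_k=\frac{a_kR_kg_k}{1-a_k(g_k^\top R_kg_k-1)},$$

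the variables $X_k=\nu\|\beta_kR_0g_k\|^2/a_k^2$ satisfy $\max_k\mathbb E(1-X_k)_+\to0$. Therefore

$$\nu\|R_0GB\|_F^2=\sum_ka_k^2X_k\ge D-o_P(N).$$

By (A.7), $\|R_0GB\|=o_P(1)$ and $\|R_0GB\|_F=O_P(1)$. Conditioning on $G$ gives $\|BG^\top R_0g\|^2\ge D/\nu-o_P(1)$. Replacing $R_0$ by $R(\ell_j)$ changes this vector by at most $|\ell_j-\psi|\,\|R_0GB\|\,\|R(\ell_j)g\|=o_P(1)$. Lemma A.3 now gives $e_j\ge\nu+D-o_P(N)$. Hence

$$w_j^2/e_j\le\nu^2/N+o_P(N).\tag{A.8}$$

*Step 3: no other large overlap.* Fix $\delta\in(0,1)$. We show that, with probability tending to one, $w_i<\delta N$ for every $i\ne j$ with $|\ell_i-\psi|\le LN$.

Consider the points $z=\psi+l\sqrt N+\mathrm i\sqrt N$, for integers $0<|l|\le L\sqrt N+1$. Write

$$R=R(z),\qquad\tau=\operatorname{tr}R,\qquad s=g^\top Rg,\qquad q_k=g_k^\top Rg_k,\qquad H=N\|R\|_F^2.$$

Define $b=\sum a_k\beta_kq_k$ and $\mathcal E=\sum a_k\{q_k(1-\beta_k\tau)-\tau\}$. The identities $\sum\beta_kq_k=z\tau-N$ and $a_k(1-\beta_k\tau)=\beta_k+(1-\tau)a_k\beta_k$ give

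$$z-\psi=(1-\tau)(N+z-\psi-b)+\mathcal E.\tag{A.9}$$

Put $G_a=G\operatorname{Diag}(a_k)$, so that $\|G_a\|_F\le N\Xi$. By (A.7), $|b|\le N(1+\sqrt H)\Xi$.

To bound $\mathcal E$, use the Gaussian divergence $\partial^*X=\langle G,X\rangle-\operatorname{div}X$, where the pairing is bilinear. It satisfies $\mathbb E|\partial^*X|^2\le\mathbb E\|X\|_F^2+\mathbb E\|\nabla X\|_F^2$. For $X=RG_a$, differentiation gives

$$\mathcal E=\partial^*X+\operatorname{tr}\{(RGB)^\top X\}.$$

Since $\|R\|\le N^{-1/2}$, we also have $\|X\|_F\le\sqrt N\Xi$ and $\|\nabla H\|_F\le4\|RGB\|_F$. Moreover,

$$\|\nabla X\|_F\le\|R\|_F\big(\sqrt D+2\|RGB\|_F\|G_a\|_F\big)\le\sqrt N(1+H)\Xi .$$

Apply the divergence inequality to $e^{-H/4}X$, using $\partial^*(\phi X)=\phi\,\partial^*X-\langle\nabla\phi,X\rangle$. The exponential absorbs every power of $H$, and we obtain

$$\mathbb E\big(e^{-H/2}|\mathcal E|^2\big)\le CN.\tag{A.10}$$

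Suppose now that $w_i\ge\delta N$ and $|z-\ell_i|\le2\sqrt N$. The eigenvector equation reads

$$(g^\top v_i)Rg=v_i+(\ell_i-z)Rv_i.$$

Taking norms gives $\|Rg\|\le3/\sqrt{w_i}$. Multiplying by $g^\top$ gives $|s-1|\le6\sqrt N/w_i$. Thus, with $K=9/\delta$, the following event occurs:

$$\mathcal A_l=\{N\|Rg\|^2\le K,\ \sqrt N|s-1|\le K\}.$$

Given $G$, the variable $N\|Rg\|^2$ is a weighted sum of independent $\chi_1^2$ variables, with weights in $[0,1]$ summing to $H$. Its Laplace transform gives $\mathbb P(\mathcal A_l\mid G)\le e^{K-H/2}$. Also, $\mathbb E(N^2|s-\tau|^4\mid G)\le CH^2$. On $\mathcal A_l$, (A.9) implies

$$|l|\le\big(K+\sqrt N|s-\tau|\big)(1+\sqrt H)\Xi+|\mathcal E|/\sqrt N .$$

Square this inequality, multiply by the indicator of $\mathcal A_l$, and use conditional Cauchy–Schwarz and (A.10). The result is

$$l^2\,\mathbb P(\mathcal A_l)\le C\,\mathbb E\{(1+H)^2e^{-H/4}\Xi^2\}+C\le C .$$

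By Lemma A.3, with probability tending to one the eigenvalues with $i\ne j$ involve only grid points with $|l|\ge l_N$, for some $l_N\to\infty$. A union bound gives probability $O(1/l_N)$ and proves the claim.

*Step 4: summing the other terms.* We treat three classes of indices $i\ne j$. The bounds hold with probability tending to one, and their constants do not depend on $L$ or $\delta$.

First suppose that $|\ell_i-\psi|>LN$. By (A.6), $\|M_2+gg^\top-\psi I\|\le C_0N$ and $\|G_1\|^2\le C_0N$. Then $v_i^\top M_1v_i\ge(L-C_0)N$, and Cauchy–Schwarz gives $e_i\ge(L-C_0)^2N/C_0$. These indices contribute at most $CN/(L-C_0)^2$ to $\Pi_N$.

Next suppose that $|\ell_i-\psi|\le LN$ and $e_i\ge\delta^3N$. By Step 3, the largest such $w_i$ is $o_P(N)$. Since $\sum w_i=\|g\|^2$, these indices contribute $o_P(N)$.

Finally suppose that $e_i<\delta^3N$, where $\delta$ is small. Let $J_0=\{k:\beta_k\le\delta^2\}$. If $\sum_{J_0}\beta_k^2\ge\delta^2N$, then (A.6) gives $\sum_{J_0}\beta_k^2g_kg_k^\top\succeq(\delta^2N/2)I$, so there are no such indices.

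Otherwise, put $M_0=\sum_{J_0}\beta_kg_kg_k^\top$ and $t_0=\sum_{J_0}\beta_k$. By (A.6), $\|M_0-t_0I\|\le\rho:=C\delta N$. For the indices in question, $v_i^\top(M-M_0)v_i\le e_i/\delta^2\le\delta N$, so $\ell_i\le t_0+\rho+\delta N$. On the other hand, $M-(t_0-2\rho)I\succeq gg^\top+\rho I$, which implies

$$\sum_i\frac{w_i}{\ell_i-t_0+2\rho}\le1 .$$

The $w_i$ in this class therefore sum to at most $3\rho+\delta N$. Since $w_i^2/e_i\le w_i$, they contribute at most $C\delta N$.

Let $L\to\infty$ and $\delta\downarrow0$, and combine with (A.8). This gives $\Pi_N\le\nu^2/N+o_P(N)$. The variables $\Pi_N/N\le\|g\|^2/N$ are uniformly integrable, so the bound also holds in expectation. ∎

**Proof of Lemma A.5.** Let $\dot l_u$ be the score, let $\phi_K(x)=K\tanh(x/K)$, and let $\mathsf Z$ be standard normal. We have

$$\frac d{du}\mathbb E_u\phi_K(T_n-u)=\mathbb E_u\{\dot l_u\phi_K(T_n-u)\}-\mathbb E_u\phi_K'(T_n-u).$$

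The integral of the left side over $[-h,h]$ tends to zero. Hence

$$\limsup\int_{-h}^h\mathbb E_u\{\dot l_u-\phi_K(T_n-u)\}^2du\le2h\{1-2\mathbb E\phi_K'(\mathsf Z)+\mathbb E\phi_K^2(\mathsf Z)\}.$$

The right side vanishes as $K\to\infty$. For each fixed $L$, it follows that

$$\int_{-h}^h\mathbb E_u\big[|\dot l_u-(T_n-u)|\,1_{\{|T_n|\le L\}}\big]du\to0.\tag{A.11}$$

For $v=\pm h$, consider the function

$$u\mapsto\mathbb E_u\big[\varphi\,1_{\{|T_n|\le L\}}\exp\{(v-u)T_n-(v^2-u^2)/2\}\big].$$

Differentiation inserts the factor $\dot l_u-(T_n-u)$. By (A.11), the values at $u=0$ and $u=v$ differ by $o(1)$. With $\Lambda(x)=e^{-h^2/2}\cosh(hx)$, the average power is therefore at most

$$\mathbb E_0\big[\varphi\Lambda(T_n)1_{\{|T_n|\le L\}}\big]+\mathbb P(|\mathsf Z+h|>L)+o(1).$$

Put $k=\Lambda(z_{1-\alpha/2})$ and use $\varphi\Lambda\le k\varphi+(\Lambda-k)_+$. Letting $n\to\infty$ and then $L\to\infty$ bounds the average power by $k\alpha+\mathbb E\{\Lambda(\mathsf Z)-k\}_+=\pi_\alpha(h)$. ∎
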